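\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{A $3/8$ Minimax Rate for High-Dimensional Log-Concave Means under Large Measurement Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the mean of a density $\pi\propto e^{-f}$ on $\R^p$ can be estimated from $B$ evaluations of $f$, each carrying fresh noise of variance at most $\delta^2$. For smooth, strongly convex $f$ with condition number at most $3$, we prove that the minimax mean squared error is
\[
\frac{p^2}{B}+p\Bigl(\frac{\delta^2}{B}\Bigr)^{3/4}
\]
up to logarithmic factors, provided that $p$ is large, $B$ is polynomial in $p$, and $p+\delta^2\le B\le p\delta^2/3000$. When the noise term dominates, the optimal error in this range therefore decays as $B^{-3/8}$, and the Monte Carlo rate $B^{-1/2}$ is unattainable. The upper bound comes from a multilevel Langevin method that takes simultaneous perturbation differences at a look-ahead point. It holds for all budgets and needs only two moments of the noise difference. The lower bound applies to every adaptive algorithm, even with Gaussian noise and with any fixed number of higher derivatives bounded in operator norm.
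\end{abstract}

\section{Introduction}
Langevin Monte Carlo (LMC) is mostly run in order to compute expectations under a target $\pi\propto e^{-f}$. When $f$ comes from a stochastic simulator, the gradient in the Langevin update must be built from noisy function values. Simultaneous perturbation stochastic approximation (SPSA) does this with two evaluations in any dimension \cite{spall}. Such perturbation estimates have been used for sampling in \cite{meeds,roy,sun}.

Li and Spall \cite{ls} analyze LMC-SPSA under measurement noise. Their Wasserstein bound after $k$ iterations has the noise term $\delta^{2/3}p\,k^{-1/3}$. Their experiments rank methods by the mean squared error (MSE) of the estimated mean at a fixed evaluation budget, and they ask when variance reduction lowers that error. Behind this lies a more basic question: what is the smallest MSE that any method can reach?

Recent theory concerns the cost of one draw. Chen, Chewi, Daskalakis and Rakhlin \cite{ccdr} obtain a high-accuracy draw from a well-conditioned target with $\widetilde O(p(1+\delta^2))$ values under sub-Gaussian noise. A dimension-free sampler for a different scalar oracle is a component of the optimization method in \cite[Theorem~6]{cubic}. Ou and Wang \cite{ou} treat stochastic gradients in fixed dimension. To our knowledge, the minimax error for the mean under noisy function values has not been determined in high dimension.

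We determine it over a polynomially wide range of budgets. Our contributions, for smooth and strongly convex $f$ with a fixed condition number, are as follows.
\begin{itemize}
\item We add a look-ahead variable to LMC-SPSA and use Gaussian perturbations. The Wasserstein bias caused by a perturbation magnitude $c$ is then $O(c^3\sqrt p)$, with no third-derivative assumption. The corresponding term in \cite{ls} is $O(c^2p^2)$.
\item A multilevel version estimates the expectation of any $1$-Lipschitz vector-valued function with MSE $O(\eta^2p)$ from $\widetilde O(p/\eta^2+(1+\delta^2)/\eta^{8/3})$ evaluations. The noise law may be unknown and may depend on the queried pair, but not on the past.
\item We prove a matching lower bound for the mean when $p+\delta^2\le B\le p\delta^2/3000$ and $B$ is polynomial in $p$. For example, if $\delta^2$ is proportional to $p$, as in the dimension studies of \cite{ls}, then the minimax MSE is $\widetilde\Theta(p^{7/4}B^{-3/4})$ for budgets from order $p$ to order $p^2$.
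\end{itemize}
In the same range, no method based on coordinate differences improves the order of the error of the initial guess.

\section{Preliminaries \& Baselines}
\paragraph{Noisy zeroth-order oracle.}
An evaluation at $x$ returns $\widehat f(x)=f(x)+\zeta$. Evaluations may be requested in pairs, and the two errors in a pair may be dependent. A pair counts as two evaluations.

\paragraph{Budget and metric.}
An estimator makes at most $B$ evaluations, chosen adaptively and possibly at random, and returns $\widehat\mu$. Its MSE is $\E\|\widehat\mu-\mu_f\|^2$, where $\mu_f$ is the mean of $\pi$. We call $\eta$ the per-coordinate accuracy when the MSE is of order $\eta^2p$.

\paragraph{Baselines and earlier techniques.}
The standard baseline averages $\eta^{-2}$ independent approximate draws. Our upper bound instead uses multilevel Monte Carlo \cite{giles}, which was applied to Langevin chains in \cite{gmsvz,gll}, and the Gaussian difference estimator of \cite{ns}. The conditional laws $\pi_y$ below are those of the proximal sampler \cite{lst}. Approximating them by Gaussians in order to sample a smoothed target is also an ingredient of the exact-gradient method in \cite{picard}.

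Our noisy lower bound hides information in a region that is expensive to find. A related idea appears in bandit convex optimization \cite{raj}. The noiseless lower bound adapts the block-and-cell potentials of \cite{gll}. Both end with the integration by parts behind the van Trees inequality \cite{gl}.

\section{Look-Ahead LMC-SPSA Algorithm}
Let $f_c(x)=\E f(x+c\Delta)$ with $\Delta\sim N(0,I_p)$. A Gaussian SPSA difference is unbiased for $\nabla f_c$. We use it to approximate the score of $\pi*N(0,c^2I_p)$, which has the same mean as $\pi$. For this purpose the difference should be centered near $y-c^2\nabla f_c(y)$ when the Langevin state is $y$. The variable $Z_k$ in Algorithm~1 tracks that displacement at no additional oracle cost.

\begin{algorithm}[h]
\caption{Look-Ahead LMC-SPSA}
\begin{algorithmic}[1]
\REQUIRE Stepsize $h$, perturbation magnitude $c$, iteration count $N$. Set $Y_0=Z_0=0$.
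\FOR{$k=0,\dots,N-1$}
\STATE Set $X_k=Y_k-Z_k$ and draw independent $\Delta_k,\xi_k\sim N(0,I_p)$.
\STATE $\widehat G_k=\dfrac{\widehat f(X_k+c\Delta_k)-\widehat f(X_k-c\Delta_k)}{2c}\,\Delta_k$.
\STATE $Y_{k+1}=Y_k-h\widehat G_k+\sqrt{2h}\,\xi_k$ and $Z_{k+1}=(1-h/c^2)Z_k+h\widehat G_k$.
\ENDFOR
\ENSURE $Y_N-Z_N+c\Delta$ with a fresh $\Delta\sim N(0,I_p)$. Its law is denoted by $\nu_N$.
\end{algorithmic}
\end{algorithm}

The pair $S_k=(Y_k,Z_k)$ is a stochastic Euler scheme for
\begin{equation}\label{sde}
d\bar S_t=-\nabla\Psi(\bar S_t)\,dt+(\sqrt2\,dW_t,0),
\qquad \Psi(y,z)=f_c(y-z)+\frac{\|z\|^2}{2c^2},
\end{equation}
where $W$ is a Brownian motion in $\R^p$.

\section{Wasserstein Bounds and Oracle Complexity}
\subsection{Notation and Assumptions}
\textbf{Assumption A1} \textit{(Curvature).} $f\in C^2$ and $mI_p\preceq\nabla^2f\preceq MI_p$ with $m>0$. We write $\kappa=M/m$.

\smallskip\noindent
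\textbf{Assumption A2} \textit{(Initial point).} The minimizer of $f$ satisfies $\|x^*\|^2\le p/m$.

\smallskip\noindent
\textbf{Assumption A3} \textit{(Paired noise).} The difference of the two errors in a pair is drawn afresh from a law that depends only on the two query points. This law has mean zero and second moment at most $2\delta^2$.

\smallskip
A3 has the moment conditions of \cite[Assumption~A5]{ls}, but it excludes dependence on the past. Rescaling $x$, we take $M=1$ and $m=1/\kappa$ throughout this section. We also assume $0<c\le1$. The letter $C$ denotes absolute constants, and $\|X\|_{L_2}^2=\E\|X\|^2$.

We use two standard inequalities \cite{bgl}. If $\nu'$ has an $a$-strongly convex potential, then the logarithmic Sobolev and Talagrand inequalities give
\begin{equation}\label{wi}
W_2(\nu,\nu')\le a^{-1}\|\nabla\log(d\nu/d\nu')\|_{L_2(\nu)}.
\end{equation}
For probability measures $P,Q$ and a random variable $F$,
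\begin{equation}\label{dv}
\E_PF\le \mathrm{KL}(P\|Q)+\log\E_Qe^F.
\end{equation}

\subsection{Wasserstein Distance with Constant Stepsize}
\begin{lemma}[Moments of the SPSA estimate]\label{l:spsa}
Under A1 and A3, given the past, $\widehat G_k$ has mean $\nabla f_c(X_k)$ and second moment at most
$Cp\,(\|\nabla f_c(X_k)\|^2+p+\delta^2/c^2)$.
\end{lemma}
\begin{proof}
The mean follows from Gaussian integration by parts and A3. Fix $x=X_k$ and let $a(\Delta)=[f(x+c\Delta)-f(x-c\Delta)]/(2c)$. Then $\|\nabla a\|\le\|\nabla f(x)\|+c\|\Delta\|$. Both $a$ and $a\|\Delta\|$ are odd, so the Gaussian Poincar\'e inequality yields
\[
\E a^2\|\Delta\|^2\le2\E\|\nabla a\|^2\|\Delta\|^2+2\E\|\nabla a\|^2
\le Cp\,(\|\nabla f(x)\|^2+c^2p).
\]
The noise adds at most $p\delta^2/(2c^2)$, and $\|\nabla f(x)-\nabla f_c(x)\|\le c\sqrt p$.
\end{proof}

Since $f_c$ satisfies A1 and $\|y\|^2+\|z\|^2\le3(\|y-z\|^2+\|z\|^2)$, we have
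\begin{equation}\label{psi}
(3\kappa)^{-1}I_{2p}\preceq\nabla^2\Psi\preceq3c^{-2}I_{2p}.
\end{equation}
Thus \eqref{sde} is contractive. It has a stationary solution $\bar S_t=(\bar Y_t,\bar Z_t)$, $t\in\R$, with all moments finite. Put $\bar X_t=\bar Y_t-\bar Z_t$.

\begin{lemma}[Stationary estimates]\label{l:stat}
Under A1--A2, we have $\E\|\nabla f_c(\bar X_0)\|^2\le p$ and $\E\|\bar S_0\|^2\le C\kappa p$. Moreover,
\begin{align}
\|\nabla f_c(\bar X_0)-\bar Z_0/c^2\|_{L_2}&\le3c\sqrt p,\label{track}\\
\|\nabla\Psi(\bar S_t)-\nabla\Psi(\bar S_0)\|_{L_2}&\le C\sqrt{tp}\qquad(0\le t\le c^2).\label{local}
\end{align}
\end{lemma}
\begin{proof}
It\^o's formula for $\Psi$ and stationarity give $\E\|\nabla\Psi(\bar S_0)\|^2=\E\operatorname{tr}\nabla^2f_c(\bar X_0)\le p$. This proves the first bound.

The minimizer of $\Psi$ is $S^*=(x_c^*,0)$, where $x_c^*$ minimizes $f_c$. From $f\le f_c\le f+c^2p/2$ we get $\|x_c^*-x^*\|^2\le\kappa p$. It\^o's formula also gives $\E\ip{\bar S_0-S^*}{\nabla\Psi(\bar S_0)}=p$. Hence $\E\|\bar S_0-S^*\|^2\le3\kappa p$, and the second bound follows from A2.

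Integrating \eqref{sde} shows that $\|\bar X_t-\bar X_0\|_{L_2}\le\sqrt{2p}\,(t+\sqrt t)$ for $t\ge0$. The equation for $\bar Z$ gives $\bar Z_0=\int_0^\infty e^{-t/c^2}\nabla f_c(\bar X_{-t})\,dt$. So the left side of \eqref{track} is at most
\[
\int_0^\infty c^{-2}e^{-t/c^2}\sqrt{2p}\,(t+\sqrt t)\,dt\le3c\sqrt p.
\]
The vector in \eqref{track} is the time derivative of $\bar Z$. Therefore the left side of \eqref{local} is at most $2\sqrt{2p}\,(t+\sqrt t)+3t\sqrt p/c\le C\sqrt{tp}$.
\end{proof}

\begin{lemma}[Cubic perturbation bias]\label{l:bias}
Under A1--A2, let $\bar\nu$ be the law of $\bar X_0+c\Delta$, with $\Delta\sim N(0,I_p)$ independent of $\bar X_0$. Then $W_2(\bar\nu,\pi)\le10\kappa c^3\sqrt p$.
\end{lemma}
\begin{proof}
Write $\pi*N(0,c^2I_p)=e^{-U}$ and $\pi_y(x)\propto\exp(-f(x)-\|x-y\|^2/(2c^2))$. Then
\[
\pi=\int\pi_y\,e^{-U(y)}dy,\qquad\nabla U(y)=\E_{\pi_y}\nabla f.
\]
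By preservation of strong log-concavity under convolution \cite{sw}, $U$ is strongly convex with constant $m/(1+mc^2)\ge1/(2\kappa)$.

For $x=y-z$, define $d(y,z)=W_2(N(x,c^2I_p),\pi_y)$. The logarithm of the density ratio of these two laws has gradient $\nabla f-z/c^2$. The potential of $\pi_y$ is $c^{-2}$-strongly convex, so \eqref{wi} gives
\[
d(y,z)^2\le c^4\,\E\|\nabla f(x+c\Delta)-z/c^2\|^2
\le c^4\bigl(\|\nabla f_c(x)-z/c^2\|^2+c^2p\bigr).
\]
By \eqref{track}, $\bar d:=\|d(\bar S_0)\|_{L_2}\le c^3\sqrt{10p}$.

Since $\nabla f$ is $1$-Lipschitz, $\|\nabla f_c(x)-\nabla U(y)\|\le d(y,z)$. Let $Y'$ be the stationary Langevin diffusion for $U$ driven by $W$. For almost every $t$,
\[
\frac d{dt}\|\bar Y_t-Y_t'\|\le-\frac1{2\kappa}\|\bar Y_t-Y_t'\|+d(\bar S_t).
\]
Integrating and letting $t\to\infty$ shows that the law of $\bar Y_0$ is within $2\kappa\bar d$ of $e^{-U}$ in $W_2$. Finally, \eqref{wi} gives $W_2(\pi_y,\pi_{y'})\le\|y-y'\|$. Passing through the mixture $\E\pi_{\bar Y_0}$, we obtain $W_2(\bar\nu,\pi)\le(1+2\kappa)\bar d$.
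\end{proof}

\begin{theorem}[Finite-sample bound]\label{t:chain}
Assume A1--A3 and put $V_c=\kappa p+(1+\delta^2)/c^2$. There is an absolute constant $C_0$ with the following property. If $h\le1/(C_0V_c)$ and Algorithm~1 uses $\sqrt h\,\xi_k=W_{(k+1)h}-W_{kh}$, then
\begin{equation}\label{strong}
\E\|S_N-\bar S_{Nh}\|^2\le C\kappa p\,\bigl(e^{-Nh/(6\kappa)}+hV_c\bigr).
\end{equation}
Consequently,
\[
W_2(\nu_N,\pi)\le C\sqrt{\kappa p}\,\bigl(e^{-Nh/(12\kappa)}+\sqrt{hV_c}\bigr)+10\kappa c^3\sqrt p.
\]
\end{theorem}
\begin{proof}
Let $e_k=\|S_k-\bar S_{kh}\|_{L_2}$. For $C_0\ge3$ we have $h\le c^2/3$. By \eqref{psi}, the map $S\mapsto S-h\nabla\Psi(S)$ is then Lipschitz with constant $1-h/(3\kappa)$. By \eqref{local}, freezing the drift of $\bar S$ over one step causes an $L_2$ error of at most $Ch^{3/2}\sqrt p$. The error $\widehat G_k-\nabla f_c(X_k)$ has mean zero given $S_k$ and the whole path of $(W,\bar S)$. Lemmas~\ref{l:spsa} and \ref{l:stat} therefore give
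\begin{align*}
e_{k+1}^2&\le\Bigl[\Bigl(1-\frac h{3\kappa}\Bigr)e_k+Ch^{3/2}\sqrt p\Bigr]^2
+Ch^2p\Bigl(e_k^2+p+\frac{\delta^2}{c^2}\Bigr)\\
&\le\Bigl(1-\frac h{3\kappa}+Ch^2p\Bigr)e_k^2+Ch^2pV_c.
\end{align*}
For large $C_0$, the coefficient of $e_k^2$ is at most $1-h/(6\kappa)$. Iterating from $e_0^2\le C\kappa p$ proves \eqref{strong}. The Wasserstein bound follows from Lemma~\ref{l:bias}.
\end{proof}

\subsection{Oracle Complexity and Comparison with Earlier Bounds}
We now combine runs with different stepsizes. All levels use the same $c$, so they approximate the same diffusion.

\begin{theorem}[Cost of estimating an expectation]\label{t:upper}
Assume A1--A3. Let $\varphi:\R^p\to\R^q$ be $1$-Lipschitz and let $0<\eta\le1/2$. There is an estimator with $\E\|\widehat\varphi-\E_\pi\varphi\|^2\le\eta^2p/m$ that uses at most
\[
C\log^3(1/\eta)\Bigl(\frac{\kappa^2p}{\eta^2}+\frac{\kappa^{4/3}(1+\delta^2)}{\eta^{8/3}}\Bigr)
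\]
function evaluations.
\end{theorem}
\begin{proof}
Set $c^3=\eta/(40\sqrt\kappa)$, $l_*=\lceil\log_2(C_1/\eta^2)\rceil$, and $h_l=2^{-l}/(C_0V_c)$ for $0\le l\le l_*$. Choose a multiple $H$ of $h_0$ in $[6\kappa l_*,6\kappa l_*+1]$. Let $O_l$ be the output of Algorithm~1 with stepsize $h_l$ and $N=H/h_l$.

A coupled pair $(O_l,O_{l-1})$ shares the Brownian path and the final vector $\Delta$. The two runs use separate perturbations $\Delta_k$ and separate oracle calls. By \eqref{strong},
\[
\E\|O_l-(\bar X_H+c\Delta)\|^2\le C\kappa p\,2^{-l}.
\]
Put $D_0=\varphi(O_0)$ and $D_l=\varphi(O_l)-\varphi(O_{l-1})$. Then $\E\|D_l-\E D_l\|^2\le C\kappa p\,2^{-l}$, where the case $l=0$ also uses Lemma~\ref{l:stat}. For each $l$, average $n_l=\lceil C_2l_*2^{-l}\eta^{-2}\rceil$ copies of $D_l$, with all copies independent. Let $\widehat\varphi$ be the sum of these averages.

By A3, the law of $O_l$ is the same in both terms that contain it. Hence $\E\widehat\varphi=\E\varphi(O_{l_*})$. For large $C_1$, Lemma~\ref{l:bias} bounds the bias by $\eta\sqrt{\kappa p}/2$. For large $C_2$, the total variance is at most $\eta^2\kappa p/2$. The number of evaluations is at most $3\sum_ln_lH/h_l\le C\kappa V_cl_*^3/\eta^2$. Substituting $c$ finishes the proof.
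\end{proof}

Table~1 compares the resulting costs. The first row averages $\eta^{-2}$ draws tuned by \cite[Theorem~1]{ls} to have $W_2$ error $\eta\sqrt p$. There we take the gradient moment bound $M_1^2$ to be of order $p$, since $\E_\pi\|\nabla f\|^2\ge mp$. The second row averages draws from \cite[Theorem~3.5]{ccdr}. Our noise term is smaller than the latter by the factor $p\eta^{2/3}$, which is at least $p^{3/4}$ for $\eta\ge p^{-3/8}$.

\begin{table}[h]
\centering
\caption{Evaluations sufficient for MSE $O(\eta^2p)$, with $m,M$ fixed and logarithms omitted.}
\small
\begin{tabular}{lll}
\toprule
Method&Noise&Total evaluations\\
\midrule
Averaged LMC-SPSA \cite{ls}&finite variance&$p/\eta^4+\delta^2p^{3/2}/\eta^5$\\
Averaged proximal sampler \cite{ccdr}&sub-Gaussian&$p/\eta^2+\delta^2p/\eta^2$\\
Theorem~\ref{t:upper}&finite variance (A3)&$p/\eta^2+(1+\delta^2)/\eta^{8/3}$\\
\bottomrule
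\end{tabular}
\end{table}

\section{Lower Bounds under a Fixed Oracle-Call Budget}
Let $\mathcal F$ be the class defined by A1--A2 with $m=1/2$ and $M=3/2$. Let $R(B)$ be the minimax MSE over $\mathcal F$ and all noise laws allowed by A3. For a fixed integer $J\ge3$, let $\mathcal F_J$ consist of the $f\in\mathcal F\cap C^J$ with $\sup_x\|\nabla^jf(x)\|_\op\le1$ for $3\le j\le J$. Let $R_J(B)$ be the minimax MSE over $\mathcal F_J$ when the evaluation errors are independent $N(0,\delta^2)$ variables. Clearly $R_J(B)\le R(B)$.

In this section $B\le p^\alpha$ for a fixed $\alpha$, and $L=\log p$. Constants may depend on $\alpha$ and $J$, and $p$ is sufficiently large in terms of them. We bound Bayes risks, so we may condition on the internal randomness of the estimator. We may also assume that it makes exactly $B$ evaluations.

\subsection{The Cost of Measurement Noise}
The hard potential has a linear tilt that is visible only where a random field $\Gamma$ is unusually large. The target puts almost all of its mass there. However, an algorithm can find only $O(B/\delta^2)$ well-separated points of this region, so it must learn most of the tilt from short differences.

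We first bound the information that evaluations carry about $\Gamma$. The observations are nonlinear in $\Gamma$, so the usual Gaussian posterior formula does not apply directly.

\begin{lemma}[Information in nearly linear observations]\label{l:info}
Let $\Gamma$ be a centered continuous Gaussian field with $\E\Gamma(x)^2\le1$ and $\E\sup_x\Gamma(x)^2<\infty$. At adaptively chosen points, we observe
\[
y_j=F(x_j,\Gamma(x_j))+\delta\xi_j,\qquad 1\le j\le B,
\]
where the $\xi_j$ are fresh $N(0,1)$ variables. Suppose that $F$ is deterministic, $|\partial_uF(x,u)-s|\le s/10$, and $0<s\le\delta/4$. Then the mutual information satisfies $I(\Gamma;y_1,\dots,y_B)\le10Bs^2/\delta^2$.
\end{lemma}
\begin{proof}
Write the covariance of $\Gamma$ as $\ip{\Phi(x)}{\Phi(x')}$ in a Hilbert space, and write $\Gamma(x)=\ip g{\Phi(x)}$. For a finite linear combination $v$ of the vectors $\Phi(x)$, the symbol $\ip gv$ means the same combination of values of $\Gamma$. Put $\beta=s^2/\delta^2\le1/16$ and $a_j=(s/\delta)\Phi(x_j)$. Starting from $v_0=0$ and $\Lambda_0=I$, define
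\[
e_j=\frac{y_j-F(x_j,\ip{v_{j-1}}{\Phi(x_j)})}{\delta},\quad
\Lambda_j=\Lambda_{j-1}+a_j\otimes a_j,\quad
v_j=v_{j-1}+e_j\Lambda_j^{-1}a_j.
\]
The sequences $(e_j)$ and $(y_j)$ determine each other causally. With $D_j=\ip{g-v_{j-1}}{a_j}$, we have $e_j=\tau_jD_j+\xi_j$, where $\tau_j\in[0.9,1.1]$ depends only on $\Gamma$ and the past. Let $\mathcal D=\sum_j\E D_j^2$, which is finite by induction on $j$.

Let $P$ be the law of $(\Gamma,e)$. Let $Q$ be the law obtained by setting every $\tau_j=1$. Setting every $\tau_j=0$ instead makes $e$ independent of $\Gamma$. The chain rule for relative entropy gives
\begin{equation}\label{kl}
K:=\mathrm{KL}(P\|Q)\le\mathcal D/200,\qquad I(\Gamma;y)\le0.605\,\mathcal D.
\end{equation}
Under $Q$, the recursion is exact Gaussian conditioning. The posterior of $g$ after $j$ steps has mean $v_j$ and covariance $\Lambda_j^{-1}\preceq I$.

We next bound $v=v_B$ under $P$. Set
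\[
\lambda_j^2=1+\ip{a_j}{\Lambda_{j-1}^{-1}a_j},\qquad
u_j=\Lambda_{j-1}^{-1}a_j/\lambda_j,\qquad \varepsilon_j=e_j/\lambda_j.
\]
The Sherman--Morrison formula gives $v=\sum_j\varepsilon_ju_j$ and $\sum_ju_j\otimes u_j=I-\Lambda_B^{-1}\preceq I$. Also $\|u_j\|^2\le\beta$. Given the earlier observations, $\varepsilon_j$ is $N(0,1)$ under $Q$. Let $k_j$ be the relative entropy of its conditional law under $P$ with respect to $N(0,1)$, and let $b_j$ be its conditional mean. Then $\sum_j\E k_j\le K$. By \eqref{dv}, $b_j^2\le2k_j$, and the conditional second moment of $\varepsilon_j$ is at most $2+4k_j$. Splitting $v$ into $\sum_jb_ju_j$ and a martingale, we find
\begin{equation}\label{v}
\E\|v\|^2\le2\sum_j\E b_j^2+2\beta\sum_j(2+4\E k_j)\le4B\beta+5K.
\end{equation}
Furthermore, $\E_Q\exp(\ip{g-v}v-\|v\|^2/2)\le1$, so \eqref{dv} yields
\begin{equation}\label{gv}
\E\ip{g-v}v\le K+\E\|v\|^2/2.
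\end{equation}

Finally, let $\Theta_j=\|v_j\|^2-2\ip g{v_j}+\sum_{i\le j}\ip{g-v_j}{a_i}^2$. Expanding the update of $v_j$ gives
\[
\Theta_j-\Theta_{j-1}=D_j^2-2e_jD_j+e_j^2\ip{a_j}{\Lambda_j^{-1}a_j}.
\]
The expectation of this increment is at most $(1-1.8+1.21\beta)\E D_j^2+\beta\le-0.7\,\E D_j^2+\beta$. We sum over $j$ and apply \eqref{v} and \eqref{gv}:
\[
0.7\,\mathcal D\le B\beta+2\E\ip{g-v}v+\E\|v\|^2\le9B\beta+12K.
\]
By \eqref{kl}, $\mathcal D\le15B\beta$, and the claim follows.
\end{proof}

\paragraph{The hard potentials.}
Suppose that $T=B/\delta^2$ lies in $[1,p/3000]$. Define
\[
t=\frac{T^{-1/4}}{L^2},\quad \ell=\sqrt{tp},\quad s=\frac{t\sqrt p}{L},\quad
w=\frac{s\ell}{\sqrt{pL}},\quad A=\frac{w^2}{L},\quad\sigma=\frac{w}{L\sqrt p}.
\]
These parameters satisfy
\begin{equation}\label{par}
s\ge\frac{p^{1/4}}{L^3},\qquad \frac{p^{1/4}}{L^9}\le w^2\le\ell^2\le p,\qquad
\frac A{s^2}=\frac t{L^2},\qquad\sigma^2p=\frac{pT^{-3/4}}{L^{11}}.
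\end{equation}

We use three smooth cutoffs with fixed profiles. The function $\chi:\R\to[0,1]$ equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. The function $\psi$ equals the identity on $[-1,1]$, has $|\psi'|\le1$, and is constant on each component of $\{|u|\ge3\}$. The function $\rho(x)\in[0,1]$ is a function of $\|x\|^2/p$ that equals $1$ for $\|x\|\le3\sqrt p$ and $0$ for $\|x\|\ge4\sqrt p$.

Let $\Gamma_0$ be the smooth centered Gaussian field with covariance $\mathcal K(x,x')=\exp(-\|x-x'\|^2/(2\ell^2))$, and put $\Gamma=\rho\Gamma_0$. Independently draw $\theta\sim N(0,\sigma^2I_p)$. Set
\begin{equation}\label{hard}
f(x)=\frac{\|x\|^2}2-s\Gamma(x)-A\,\chi\Bigl(\frac{\Gamma(x)}s\Bigr)\psi\Bigl(\frac{\ip\theta x}A\Bigr).
\end{equation}

\begin{lemma}[The hidden tilt determines the mean]\label{l:mean}
With probability $1-o(1)$, the potential \eqref{hard} belongs to $\mathcal F_J$, $\|\theta\|\le2\sigma\sqrt p$, and $\|\mu_f-\theta\|=o(\sigma\sqrt p)$. This holds uniformly in $T$ as $p\to\infty$.
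\end{lemma}
\begin{proof}
\emph{Regularity.} For $j\le J$, consider the Gaussian process $\ell^j\partial_u^j\Gamma_0(x)$, indexed by $\|x\|\le4\sqrt p$ and $\|u\|=1$. Its variance is bounded, and its canonical metric is at most $C(\|x-x'\|/\ell+\|u-u'\|)$. Dudley's entropy bound and Gaussian concentration \cite{at} bound its absolute supremum by $C\sqrt{pL}$ with probability $1-o(1)$. Polarization and the product rule then give
\[
\sup_x\|\nabla^j\Gamma(x)\|_\op\le C\sqrt{pL}\,\ell^{-j},\qquad0\le j\le J.
\]
Also $\|\theta\|\le2\sigma\sqrt p=2A/w$ with probability $1-o(1)$.

On these events, for $1\le j\le J$, the $j$th derivatives of $\Gamma/s$ and of $\ip\theta x/A$ have norm at most $Cw^{-j}$. The $j$th derivatives of the last two terms in \eqref{hard} are therefore bounded by
\begin{equation}\label{der}
C\ell^{2-j}/\sqrt L\qquad\text{and}\qquad Cw^{2-j}/L,
\end{equation}
respectively. These bounds are $o(1)$ for $j\ge2$ and $o(\sqrt p)$ for $j=1$. Since $\|x^*\|\le2\|\nabla f(0)\|$, it follows that $f\in\mathcal F_J$.

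\emph{A comparison measure.} Fix $\theta$ with $\|\theta\|\le2\sigma\sqrt p$. Let $\gamma=N(\theta,I_p)$ and $\omega=e^{s\Gamma-s^2/2}$, and define $d\pi^\circ\propto\omega\,d\gamma$. We have $\E\omega(x)\le1$ everywhere. Equality holds on the ball $\|x-\theta\|\le2\sqrt p$, whose complement has $\gamma$-measure at most $e^{-p/2}$. Moreover,
\[
0\le\operatorname{Cov}(\omega(x),\omega(x'))\le e^{s^2\mathcal K(x,x')}-1.
\]
For independent $X,X'\sim\gamma$, the event $\|X-X'\|^2\le p$ has probability at most $e^{-p/16}$. Outside it, $s^2\mathcal K(X,X')\le pe^{-L^2/2}$. Since $s^2=o(p)$, we get $\E(e^{s^2\mathcal K(X,X')}-1)^2=o(p^{-2})$. The Cauchy--Schwarz and Chebyshev inequalities now give
\[
\int\omega\,d\gamma\to1,\qquad\Bigl\|\int(x-\theta)\,\omega\,d\gamma\Bigr\|\to0
\]
in probability. So the mean of $\pi^\circ$ is within $o(1)$ of $\theta$ with probability $1-o(1)$.

Let $\mathcal O=\{x:\Gamma(x)>s/2,\ |\ip\theta x|<A\}$. Where $\rho(x)=1$, weighting by $\omega(x)$ changes the law of $\Gamma(x)$ to $N(s,1)$. Hence
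\[
\E\int_{\mathcal O^c}\omega\,d\gamma\le e^{-p/2}+e^{-s^2/8}+\gamma(|\ip\theta x|\ge A)=o(1).
\]
For the last term, $\ip\theta X\sim N(\|\theta\|^2,\|\theta\|^2)$, with $\|\theta\|^2\le4A/L$ and $A\to\infty$. Thus $\pi^\circ(\mathcal O^c)\to0$ in probability.

The gradient of $\log(d\pi^\circ/d\pi)$ vanishes on $\mathcal O$. By \eqref{der}, its norm is at most $C\sigma\sqrt p$ everywhere. So \eqref{wi} gives $W_2(\pi^\circ,\pi)\le C\sigma\sqrt p\,\pi^\circ(\mathcal O^c)^{1/2}$. Since $\sigma\sqrt p\to\infty$, the lemma follows.
\end{proof}

\begin{theorem}[Lower bound from measurement noise]\label{t:noise}
If $p+\delta^2\le B\le\min\{p\delta^2/3000,\,p^\alpha\}$ and $p$ is sufficiently large, then
\[
R_J(B)\ge\frac{p}{20L^{11}}\Bigl(\frac{\delta^2}B\Bigr)^{3/4}.
\]
\end{theorem}
\begin{proof}
The hypotheses imply $\delta\ge1$. An evaluation of variance $\delta^2$ can be simulated by averaging $p$ evaluations of variance $p\delta^2$. We may therefore replace $(B,\delta^2,\alpha)$ by $(pB,p\delta^2,\alpha+1)$. This preserves $T$ and ensures $s\le\delta/4$. Run any estimator on the random potential \eqref{hard}.

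\emph{Few centers are found.} Call a query $x_j$ \emph{open} if $\Gamma(x_j)>s/4$, and set $r^2=2\ell^2\log B$. Process the queries in order. An open query becomes a \emph{center} if it is farther than $r$ from all earlier centers. For each open query, let $z_j$ be the first center within distance $r$, possibly $x_j$ itself. Let $n$ be the final number of centers.

For $k\le B$ fixed points at mutual distances greater than $r$, the sum of their field values has variance at most $k+k^2/B\le2k$. They are all open with probability at most $e^{-ks^2/64}$. If the queries were independent of $\Gamma$, a union bound would therefore give
\[
\E e^{ns^2/128}\le\sum_{k\ge0}B^ke^{-ks^2/128}\le2,
\]
because $s^2/\log B\to\infty$.

For fixed $\theta$, the negatives of the observations satisfy Lemma~\ref{l:info}, since $A/s^2=o(1)$. Apply \eqref{dv} to the joint law of $(\Gamma,y)$ and the product of its marginals. This gives $(s^2/128)\,\E[n\mid\theta]\le10s^2T+\log2$. Hence
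\begin{equation}\label{few}
\E n\le1280\,T+1\le p/2.
\end{equation}

\emph{The other directions carry little information.} Let $\Pi$ be the orthogonal projection onto the complement of the span of the centers. It is a function of $(\Gamma,y)$ alone. Let $q(\theta,y)$ be the joint density of $(\theta,y)$ given $\Gamma$, and let $\xi_j$ be the standardized errors. Then
\[
-\nabla_\theta\log q=\frac\theta{\sigma^2}+\frac1\delta\sum_{j\text{ open}}\xi_jb_jx_j,
\qquad b_j=\chi\Bigl(\frac{\Gamma(x_j)}s\Bigr)\psi'\Bigl(\frac{\ip\theta{x_j}}A\Bigr)\in[-1,1].
\]
After applying $\Pi$, we may replace $x_j$ by $x_j-z_j$. We then drop $\Pi$, which can only increase the norm. The remaining sum is a martingale given $(\Gamma,\theta)$, because $b_j$ and $z_j$ are determined before $\xi_j$ is drawn. Thus
\[
\E\|\Pi\nabla_\theta\log q\|^2\le p/\sigma^2+Tr^2\le2p/\sigma^2.
\]
The last step uses $Tr^2\sigma^2/p\le CTt^4/L^4=o(1)$.

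Let $\widehat\theta$ be the projection of $\widehat\mu$ onto the ball of radius $2\sigma\sqrt p$. Integration by parts in $\theta$, with $(\Gamma,y)$ fixed, and \eqref{few} give
\[
\E\ip{\widehat\theta-\theta}{\Pi\nabla_\theta\log q}=\E\operatorname{tr}\Pi\ge p/2.
\]
By the Cauchy--Schwarz inequality, $\E\|\widehat\theta-\theta\|^2\ge\sigma^2p/8$.

On the event of Lemma~\ref{l:mean}, $f\in\mathcal F_J$ and $\|\widehat\theta-\theta\|^2\le2\|\widehat\mu-\mu_f\|^2+o(\sigma^2p)$. The complementary event contributes $o(\sigma^2p)$, since $\E\|\widehat\theta-\theta\|^4\le C\sigma^4p^2$. The worst-case MSE is therefore at least $\sigma^2p/20$. Now use \eqref{par}.
\end{proof}

\subsection{The Cost without Measurement Noise}
\begin{theorem}[Lower bound with exact values]\label{t:exact}
If $p\le B\le p^\alpha$ and $p$ is sufficiently large, then $R_J(B)\ge p^2/(BL^C)$ for every $\delta\ge0$.
\end{theorem}
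\begin{proof}
Noise can be simulated from exact values, so we take $\delta=0$.

\emph{Construction.} Let $k=\lceil L^2\rceil$, $n=\lfloor p/k\rfloor$ and $a=k^{-2J}$. Take $n$ disjoint blocks $x^{(1)},\dots,x^{(n)}$ of $k$ coordinates, and put $b(u)=\prod_{i=1}^k\chi(k|u_i|)$. For each block $i$ and orthant $o\in\{\pm1\}^k$ with $o_1=1$, draw an independent $g_{i,o}\sim N(0,1)$. Set $g_{i,o}=0$ when $o_1=-1$. Independently, draw $\theta\in[0,1]^n$ from a product density $\lambda$. Its factor is a fixed $C^1$ density that vanishes at both endpoints and has finite Fisher information. Define
\[
f(x)=\frac{\|x\|^2}2-a\sum_{i=1}^ne^{\theta_i}g_{i,\operatorname{sign}(x^{(i)})}\,b(x^{(i)}).
\]
The function $b$ vanishes near the coordinate hyperplanes, and $\|\nabla^jb\|_\op\le Ck^{3j/2}$ for $j\le J$. Hence $f\in\mathcal F_J$, with $x^*=0$, whenever all $|g_{i,o}|\le2\sqrt k$.

The target is a product over blocks. The mean $\mu_i$ of the first coordinate in block $i$ is a ratio of two Gaussian integrals. Given $\theta$, each integral is an average over $2^k$ orthants of independent variables of bounded variance. Let $X\sim N(0,I_k)$ and put
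\[
\Upsilon(u)=\frac{\E X_1\omega_u(X)}{\E\omega_u(X)},\qquad
\omega_u(x)=\exp\bigl(\tfrac12a^2e^{2u}b(x)^2\mathbf 1_{x_1>0}\bigr).
\]
By Chebyshev's inequality and a union bound, with probability at least $1-2^{-k/4}$ we have $f\in\mathcal F_J$ and $|\mu_i-\Upsilon(\theta_i)|\le C2^{-k/4}$ for all $i$. On $[0,1]$,
\[
\Upsilon'(u)=a^2e^{2u}\bigl(\E[X_1b(X)^2\mathbf 1_{X_1>0}]+O(a^2)\bigr)\ge a^2/10.
\]
Indeed, the factors of $b$ other than the first all equal $1$ with probability at least $0.6$, and $\E X_1\mathbf 1_{X_1>1/2}>0.35$. Project the relevant coordinates of $\widehat\mu$ onto $\Upsilon([0,1])$ and invert $\Upsilon$. If $\widehat\mu$ has worst-case MSE $\mathcal R$, the resulting estimator satisfies
\begin{equation}\label{red}
\E\|\widehat\theta-\theta\|^2\le Ca^{-4}(\mathcal R+p\,2^{-k/4}).
\end{equation}

\emph{Information bound.} Let $g$ be the vector of the Gaussian $g_{i,o}$, and let $P_i$ project onto the entries of block $i$. The observations $y$ are a function of the coefficients $e^{\theta_i}g_{i,o}$. The score of these coefficients with respect to $\theta_i$ is $\|P_ig\|^2-\operatorname{tr}P_i$. Let $\mathcal S_i$ be its conditional mean given $(\theta,y)$. Integration by parts in $\theta$, with the coefficients fixed, gives
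\begin{equation}\label{vt}
n=\E\ip{\widehat\theta-\theta}{\nabla\log\lambda(\theta)+\mathcal S}.
\end{equation}

Fix $\theta$. Each evaluation reveals one linear functional of $g$. The Gram--Schmidt procedure turns these functionals into predictable orthonormal vectors $u_j$, with $u_j=0$ for a redundant query. The posterior mean of $g$ after $j$ queries is $v_j=\sum_{l\le j}\varepsilon_lu_l$, where each $\varepsilon_l$ is $N(0,1)$ given the past. The posterior covariance is $\Pi_j=I-\sum_{l\le j}u_lu_l^\top$. Therefore $\mathcal S_i$ is the sum of the martingale increments
\[
2\varepsilon_j\ip{P_iv_{j-1}}{u_j}+(\varepsilon_j^2-1)\|P_iu_j\|^2.
\]
To control the first term, let $E_j=\|\Pi_jP_iv_j\|^2$. Then
\[
\E[E_j\mid\text{past}]\le E_{j-1}-\ip{P_iv_{j-1}}{u_j}^2+\|P_iu_j\|^2.
\]
Since $E_0=0$ and $E_B\ge0$, we get $\sum_j\E\ip{P_iv_{j-1}}{u_j}^2\le\sum_j\E\|P_iu_j\|^2$. Hence $\E\mathcal S_i^2\le6\sum_j\E\|P_iu_j\|^2$, and summing over $i$ gives $\E\|\mathcal S\|^2\le6B$.

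Now \eqref{vt} implies $\E\|\widehat\theta-\theta\|^2\ge n^2/(C(n+B))$. The term $p\,2^{-k/4}$ in \eqref{red} is smaller than every fixed negative power of $p$. So $\mathcal R\ge a^4n^2/(CB)$, which proves the theorem.
\end{proof}

\subsection{The Minimax Rate}
\begin{theorem}[Minimax MSE]\label{t:main}
Fix $\alpha$ and $J\ge3$. There are constants $C$ and $p_0$ such that, for $p\ge p_0$ and $p+\delta^2\le B\le\min\{p\delta^2/3000,\,p^\alpha\}$,
\[
\frac1{(\log p)^C}\Bigl[\frac{p^2}B+p\Bigl(\frac{\delta^2}B\Bigr)^{3/4}\Bigr]
\le R_J(B)\le R(B)\le
C(\log p)^3\Bigl[\frac{p^2}B+p\Bigl(\frac{\delta^2}B\Bigr)^{3/4}\Bigr].
\]
\end{theorem}
\begin{proof}
Theorems~\ref{t:noise} and \ref{t:exact} give the lower bound. For the upper bound, note that $\delta\ge1$, and set $\eta^2=C'(\log B)^3[p/B+(\delta^2/B)^{3/4}]$ with $C'$ large. If $\eta\le1/2$, the estimator of Theorem~\ref{t:upper} with $\varphi(x)=x$ stays within the budget. Otherwise return $0$. Its squared error is $\|\mu_f\|^2\le4p/m\le32\eta^2p$, by A2 and the bound $\E_\pi\|X-x^*\|^2\le p/m$.
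\end{proof}

\paragraph{Remark on coordinate differences.}
Suppose that a method sees only noisy differences between points that differ in one coordinate, as in the finite-difference baseline of \cite{ls}. Take $f(x)=\|x\|^2/2+\sum_i\theta_i\sin x_i$ with Gaussian noise. The $i$th coordinate of $\mu_f$ is a smooth function of $\theta_i$ with derivative $-e^{-1/2}$ at zero. It is thus bi-Lipschitz on a small fixed interval, on which $f\in\mathcal F_J$. Each difference adds at most $2/\delta^2$ to the trace of the Fisher information. The van Trees inequality \cite{gl} gives a worst-case MSE of at least $p^2/(C(p+B/\delta^2))$. This is of order $p$ throughout the range of Theorem~\ref{t:main}.

\section{Conclusion}
For well-conditioned targets and polynomial budgets between $p+\delta^2$ and $p\delta^2/3000$, we have determined the minimax error of the mean up to logarithmic factors. The exponent comes from one tradeoff. Perturbations of magnitude $c$ cost $c^6$ in squared bias and $\delta^2/(Bc^2)$ in variance, per coordinate. Look-ahead LMC-SPSA with multilevel averaging attains this tradeoff, and the potentials \eqref{hard} show that no other use of the evaluations improves the resulting rate.

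\textbf{Future work.} We have not determined the noise term for budgets beyond order $p\delta^2$. There an algorithm can afford $p$ centers, and the proof of Theorem~\ref{t:noise} no longer applies. We also leave open the sharp dependence on $\kappa$, the logarithmic factors, and the extension of Theorem~\ref{t:upper} to noise whose law depends on the past.

\end{document}
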